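\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bH}{\bm{H}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\sign}{sign}

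\title{Sharp Instance-Dependent Generalization Bounds\\ via Multiscale Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hou, Kassraie, Kratsios, Krause and Rothfuss bound the generalization gap of a learned function by its H\"older constants or its derivatives on the cells of a partition. The partition and the order of smoothness must be chosen before the data are seen, and the bound still contains a global regularity constant. We prove an inequality that contains no global regularity constant and lets the partition and the local orders of smoothness depend on the data. It holds for all bounded functions at once, on any separable metric space, with a universal constant. At each accuracy level it takes the cheapest clustering of the sample such that, around every cluster, the function is close to a given finite-dimensional space, for instance the polynomials of a given degree. It then integrates the cost over the levels. Up to constants, the inequality contains both the H\"older case and the smooth case of the earlier theorem. We also prove a matching lower bound for \emph{every} distribution and \emph{every} prescription of pointwise H\"older exponents and constants. The two bounds agree within a constant factor when the exponents stay away from the order of the local model, and within a logarithmic factor at that endpoint.
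\end{abstract}

\section{Introduction}

A trained model is often regular on most of its domain and steep on a small part of it. A bound that uses a single Lipschitz constant treats the whole domain like the steep part. \citet{hou} proposed to measure regularity cell by cell instead. Let $Z_1,\dots,Z_N$ be independent with law $\mu$ on a compact set $\calZ\subset\R^d$, let $\mu^N$ be their empirical measure, and write $\mu g=\int g\,d\mu$. Fix a partition $\bP$ of $\calZ$ into $k$ cells, an exponent $\alpha\in(0,1]$ and a number $L$. Their main theorem states that a data-dependent function $g$ with $\alpha$-H\"older constant at most $L$ satisfies, with probability $1-\delta$,
\begin{equation}\label{eq:hou}
\begin{split}
\mu g-\mu^Ng\le{}& C_{d,\alpha}\sum_{P\in\bP}\frac{N_P}{N}\,r(N_P)\diam(P)^\alpha\Lip_\alpha(g|P)\\
&+L\max_{P\in\bP}\diam(P)^\alpha\sqrt{\frac{\ln(4/\delta)}N}
+\|g\|_\infty\sqrt{\frac{\max\{k,2\ln(4/\delta)\}}N}.
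\end{split}
\end{equation}
Here $N_P$ is the number of sample points in $P$ and $\Lip_\alpha(g|P)$ is the H\"older constant on $P$. The rate $r(n)$ is of order $n^{-\alpha/d}$, $n^{-1/2}\ln(en)$ or $n^{-1/2}$ when $d>2\alpha$, $d=2\alpha$ or $d<2\alpha$, respectively.\footnote{The first sum is printed there with $\diam(P)$ to the first power. Rescaling $\calZ$ shows that the power $\alpha$ is needed, and we compare with that version.} A second case of their theorem treats functions with $s$ bounded derivatives.

This leaves three problems. The partition cannot follow the steep parts of $g$, because these are known only after training. The global constant $L$ is still present, and it can make the bound vacuous for every partition. Finally, no lower bound says how much local regularity can certify for a given distribution.

We address all three with one quantity, the \emph{multiscale cost} of a function on a sample. The resulting bound (Theorem~\ref{thm:main}) has the following properties.
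1)~It holds for all bounded Borel functions simultaneously, on any separable metric space, with a universal constant.
2)~It implies \eqref{eq:hou} and its smooth counterpart up to constants, without the term in $L$. It also allows cells of any shape, exponents and intrinsic dimensions that are all chosen after training.
3)~It is sharp for each distribution and each profile of pointwise H\"older regularity (Theorem~\ref{thm:lower}), up to a logarithm at the endpoint exponent.

These are statements about orders of magnitude. Our universal constant is large, and we do not claim better numerical certificates at the sample sizes in the experiments of \citet{hou}.

\paragraph{Outline}
\begin{itemize}
\item Section~\ref{sec:bound} defines the multiscale cost and states the bound for supervised learning.
\item Section~\ref{sec:props} evaluates the cost through partitions, on steep functions, and through nearest neighbors.
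\item Section~\ref{sec:main} states the main inequality and the matching lower bound, and outlines the argument.
\item Appendix~\ref{app:proofs} contains the proofs, and Appendix~\ref{app:helper} the lemmas they use.
\end{itemize}

\section{Related Work}

The closest work is \citet{hou}. Its rates come from the convergence of empirical measures against H\"older and smooth test functions \citep{dudley,weed,kloeckner,schreuder}. Those results rest on multiscale decompositions, as ours does, but prescribe the same regularity everywhere. Bounds for Lipschitz predictors on metric spaces go back to \citet{luxburg}, and \citet{gkk} adapt them to the dimension of the sample.

Algorithmic robustness \citep{xu} also works with a fixed partition. \citet{kawaguchi} replace the number of cells by the number of occupied cells, at the price of a logarithm. \citet{than} replace the worst oscillation over the cells by an average, and observe that the global constant weakens \eqref{eq:hou}. These bounds use one scale and no higher-order smoothness. Penalties that add up square roots of cell counts, like the one we use, appear for dyadic decision trees \citep{scott} and in empirical bounds on total variation \citep{cohen}.

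Average smoothness \citep{ashlagi,hkk1,hkk2} replaces the H\"older constant by the mean of the pointwise H\"older constant, for exponents up to one. That theory summarizes a function by one number, and its lower bounds use a least favorable distribution. We keep the whole regularity profile and prove a lower bound for every distribution.

Several of our tools are borrowed. Adaptive piecewise polynomial approximation goes back to \citet{birman}, and the orthogonal decomposition in Lemma~\ref{lem:rademacher} is a discrete form of the multiwavelets of \citet{alpert}. Lemma~\ref{lem:order} uses a linear order as one uses a space-filling curve \citep{platzman}. Lemma~\ref{lem:extend} is a sample compression argument \citep{littlestone}, and we remove the ghost sample as in \citet{panchenko}. Lemma~\ref{lem:carve} combines a ball-growing stopping rule \citep{awerbuch} with the heaviest-ball rule of \citet{charikar}.

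\section{A Multiscale Bound on the Generalization Error}\label{sec:bound}

\begin{assumption}\label{ass:space}
$(\calZ,\rho)$ is a separable metric space, and $Z_1,\dots,Z_N$ are independent with Borel law $\mu$. The \emph{local model} $V$ is a fixed linear space of real Borel functions on $\calZ$. It contains the constants and has dimension at most $D\in\mathbb N$.
\end{assumption}

The main examples are the constants, with $D=1$, and the polynomials of degree less than $m$ on $\calZ\subset\R^d$, with $D=\binom{d+m-1}{d}$. Balls $B(z,r)$ are closed. The letters $C$ and $c$ denote positive constants that may change between occurrences and are universal unless stated otherwise. For $A\subset\calZ$ and $x\ge0$ put
\[
\osc(g|A)=\inf_{p\in V}\sup_A|g-p|,\qquad
A^+=\bigcup_{z\in A}B(z,25\diam A),\qquad
\psi(x)=\min\{x,\sqrt{Dx}\}.
\]
The function $\psi$ is nondecreasing, concave and subadditive. A \emph{clustering} is a partition of the sample, with repeated points treated as distinct elements.

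\begin{definition}[Multiscale cost]
A clustering $\bA$ is \emph{$t$-regular} for $g$ if $\osc(g|A^+)\le t$ for all $A\in\bA$. Set
\[
\Psi(g,t)=\min_{\bA\ t\text{-regular}}\ \sum_{A\in\bA}\psi(|A|),
\qquad
\cost(g)=\frac1N\int_0^{\|g\|_\infty}\Psi(g,t)\,dt .
\]
\end{definition}

The clustering into singletons is always regular, so $\psi(N)\le\Psi(g,t)\le N$. The cost depends on $g$ and the sample, but not on $\mu$. Any choice of regular clusterings bounds it from above, so the minimum need not be found.

For supervised learning, let $(Z_i,Y_i)$ be independent copies of a pair $(Z,Y)$, with input $Z\sim\mu$ and label $Y$ in a measurable space $\mathcal Y$.

\begin{assumption}\label{ass:loss}
The loss $\ell:[-M,M]\times\mathcal Y\to\R$ is measurable, bounded, and $L_\ell$-Lipschitz in its first argument, where $M,L_\ell>0$.
\end{assumption}

Write $\mathfrak R(f)=\E\,\ell(f(Z),Y)$ and $\hat{\mathfrak R}(f)=\frac1N\sum_i\ell(f(Z_i),Y_i)$.

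\begin{theorem}[Generalization error of bounded estimators]\label{thm:gen}
Under Assumptions~\ref{ass:space} and~\ref{ass:loss}, for each $\delta\in(0,1]$, with probability at least $1-\delta$ every Borel $f:\calZ\to[-M,M]$ satisfies
\[
|\mathfrak R(f)-\hat{\mathfrak R}(f)|\le CL_\ell\cost(f)+C\,(L_\ell M+\|\ell\|_\infty)\sqrt{\frac{D+\ln(2/\delta)}N}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:gen}. The cost is that of the predictor on the input space. Thus the label adds no dimension, and smoothness of $f$ helps even if the loss is only Lipschitz.

\section{Key Properties of the Generalization Bound}\label{sec:props}

\subsection{Data-Dependent vs.\ Fixed Partitions}

For $s>0$ define the local regularity
\[
[g]_{s,P}=\sup\{\osc(g|A)/\diam(A)^s:\ A\subset P,\ \diam A>0\}
\]
on a bounded set $P$. For $\theta,x>0$ let
\[
\rate_\theta(x)=\int_0^1\min\{1,x^{-1/2}u^{-1/(2\theta)}\}\,du .
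\]
Direct integration gives the bounds in Table~\ref{tab:rates}, which are the three regimes of \eqref{eq:hou}.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Smoothness over dimension & Upper bound on $\rate_\theta(x)$\\
\midrule
$\theta<1/2$ & $(1-2\theta)^{-1}x^{-\theta}$\\
$\theta=1/2$ & $(1+\frac12\ln\max\{1,x\})\,x^{-1/2}$\\
$\theta>1/2$ & $2\theta(2\theta-1)^{-1}x^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{Rates in Proposition~\ref{prop:partition} and Corollary~\ref{cor:hou}.}\label{tab:rates}
\end{table}

Say that a cell $P$ has \emph{sample dimension} $d_P>0$ with constant $a_P\ge1$ if, for each $\varepsilon\in(0,1]$, its sample points split into at most $(a_P/\varepsilon)^{d_P}$ groups of diameter at most $\varepsilon\diam P$. In $\R^d$, the pair $(d_P,a_P)=(d,5)$ always works, by comparing volumes.

\begin{proposition}[All partitions at once]\label{prop:partition}
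Let $\calZ$ be bounded. For every sample, bounded function $g$, finite partition $\bP$, exponents $s_P>0$, and sample dimensions $d_P$ with constants $a_P$,
\[
\cost(g)\le\sum_{P:\,N_P>0}\frac{N_P}N\rate_{s_P/d_P}\!\Big(\frac{N_P}D\Big)(51a_P\diam P)^{s_P}[g]_{s_P,P^+}
+\|g\|_\infty\sum_P\frac{\sqrt{DN_P}}N .
\]
\end{proposition}

The proof is in Appendix~\ref{app:partition}. The statement is deterministic, so all of these choices can be made after training, with no union bound. When the partition depends on the data, regularity has to be measured beyond the cells. To see this, let $\mu$ have no atoms, take the sample and its complement as the two cells, and let $g$ be the indicator of the complement. Then $g$ is constant on both cells, yet $\mu g-\mu^Ng=1$. For a fixed partition no enlargement is needed (Corollary~\ref{cor:hou}).

\subsection{Local vs.\ Global Regularity}

Removing $L$ matters already for a network with two ReLU units.

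\begin{proposition}[Steep functions can have small cost]\label{prop:ramp}
Let $\mu$ be uniform on $\calZ=[0,1]^d$ with $d\ge3$, and let $V$ be the constants. Consider
\[
g(z)=\min\{1,L(z_1-\theta)_+\},\qquad \theta\in[0,\tfrac12],\quad L\ge\max\{2,N^{1/d}\}.
\]
With probability at least $1-2\exp(-2N^{1-2/d})$, all these functions satisfy $\cost(g)\le C_dN^{-1/d}$. In contrast, for every partition the right side of \eqref{eq:hou} with $\alpha=1$ is at least $L^{d/(d+2)}N^{-1/2}$. It is therefore vacuous once $L\ge N^{1/2+1/d}$.
\end{proposition}

The proof is in Appendix~\ref{app:ramp}.

\subsection{Neighborhoods vs.\ Partitions}

In Euclidean space there is also an explicit bound that involves no partition, exponent or optimization. Let $r_{i,k}$ be the distance from $Z_i$ to its $k$-th nearest neighbor among the other sample points.

\begin{proposition}[Nearest-neighbor form]\label{prop:knn}
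If $\calZ\subset\R^d$, then for every sample and every bounded $g$,
\[
\cost(g)\le C^d\Bigg(\frac{\sqrt D}N\sum_{i=1}^N\sum_{k=D}^{N-1}\frac{\osc\big(g|B(Z_i,2r_{i,k})\big)}{k^{3/2}}+\|g\|_\infty\sqrt{\frac DN}\Bigg).
\]
\end{proposition}

The proof is in Appendix~\ref{app:knn}.

\section{Main Result}\label{sec:main}

\begin{theorem}[Upper bound]\label{thm:main}
Under Assumption~\ref{ass:space}, for each $\delta\in(0,1]$, with probability at least $1-\delta$ every bounded Borel $g:\calZ\to\R$ satisfies
\[
|\mu g-\mu^Ng|\le C\Bigg(\cost(g)+\|g\|_\infty\sqrt{\frac{2\ln(8/\delta)}N}\Bigg).
\]
The constant is universal, and $C=10^5$ is admissible.
\end{theorem}

The proof is in Appendix~\ref{app:main}. In the setting of \eqref{eq:hou}, the theorem has the following consequence, proved in Appendix~\ref{app:partition}.

\begin{corollary}\label{cor:hou}
Let $\calZ\subset\R^d$ be bounded. Each of the following holds with probability at least $1-\delta$, simultaneously for all bounded Borel $g$ and all finite partitions $\bP$.
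\begin{enumerate}
\item[(i)] \textbf{Non-smooth:} For all exponents $\alpha_P\in(0,1]$,
\[
\begin{split}
|\mu g-\mu^Ng|\le{}& C\sum_{P:\,N_P>0}\frac{N_P}N\rate_{\alpha_P/d}(N_P)\diam(P)^{\alpha_P}\Lip_{\alpha_P}(g|P^+)\\
&+C\|g\|_\infty\Bigg(\sum_P\frac{\sqrt{N_P}}N+\sqrt{\frac{\ln(2/\delta)}N}\Bigg).
\end{split}
\]
\item[(ii)] \textbf{Smooth:} Fix $m\in\mathbb N$. The same bound holds with a constant $C_{d,m}$, any integers $s_P\in[1,m]$ in place of $\alpha_P$, and $\max_{|\beta|=s_P}\sup_{\operatorname{conv}(P^+)}|\partial^\beta g|$ in place of the H\"older constant. Here $g|_{P^+}$ is assumed to extend to a $\mathcal C^{s_P}$ function on the convex hull.
\end{enumerate}
For one Borel partition fixed in advance, both statements hold with $P$ in place of $P^+$.
\end{corollary}

Since $\sum_P\sqrt{N_P}/N\le\sqrt{k/N}$, part (i) implies \eqref{eq:hou} up to constants, with the term in $L$ deleted. Part (ii) does the same for the smooth case of \citet{hou}, on convex cells of diameter at most one. There it also replaces their factor $\diam(P)$ by $\diam(P)^s$ and uses only the derivatives of top order.

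We next show that the multiscale cost is of the right order. Consider two settings.
\begin{enumerate}
\item[(a)] $\calZ$ is any separable metric space, $V$ is the constants, and $m=D=1$.
\item[(b)] $\calZ\subset\R^d$, $V$ is the polynomials of degree less than $m$, and $D=\binom{d+m-1}d$.
\end{enumerate}
A \emph{profile of order $s\in(0,m]$} is a function $\omega:\calZ\times(0,\infty)\to[0,\infty]$ with $\omega(z,\lambda r)\le\lambda^s\omega(z,r)$ for all $\lambda\ge1$. The main example is $\omega(z,r)=\Lambda(z)r^{\alpha(z)}$, with arbitrary pointwise constants $\Lambda(z)\in[0,\infty]$ and exponents $\alpha(z)\in(0,s]$. Let
\[
\calG=\{g\text{ Borel}:\ \|g\|_\infty\le1,\ \osc(g|B(z,r))\le\omega(z,r)\text{ for all }z\in\calZ,\ r>0\}.
\]
With independent uniform signs $\sigma_i$, put
\[
\gap(\calG)=\sup_{g\in\calG}|\mu g-\mu^Ng|,\qquad
\cost(\calG)=\sup_{g\in\calG}\cost(g),\qquad
\hat{\mathcal R}(\calG)=\E_\sigma\sup_{g\in\calG}\frac1N\sum_i\sigma_ig(Z_i).
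\]
Expectations of these quantities are understood as outer expectations.

\begin{theorem}[Matching lower bound]\label{thm:lower}
In setting (a) or (b), let $\omega$ be a profile of order $s$, and put $\Gamma=\min\{m/(m-s),\ln(eN)\}$. Then $\cost(\calG)\le C'\Gamma\,\hat{\mathcal R}(\calG)$ for every sample. Consequently, for every $\mu$ and $N$,
\[
\frac1{C'\Gamma}\,\E\cost(\calG)\ \le\ \E\gap(\calG)+\frac1{\sqrt N}\ \le\ C\,\E\cost(\calG).
\]
The constant $C'$ is universal in (a) and depends only on $d$ and $m$ in (b).
\end{theorem}

The proof is in Appendix~\ref{app:lower}. To apply the theorem to a single function $g$ with $\|g\|_\infty\le1$, fix $s<m$ and take $\omega(z,r)=\Lambda(z)r^s$, where $\Lambda(z)$ is the pointwise H\"older constant of $g$ itself. Then functions that are nowhere rougher than $g$ can overfit by a constant fraction of $\E\cost(g)$, up to $N^{-1/2}$. So, for no distribution can these pointwise constants and the supremum norm certify a smaller order.

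At $s=m$ we prove sharpness only within $\ln(eN)$. For example, for Lipschitz functions under the uniform law on the square, Corollary~\ref{cor:hou} and \eqref{eq:hou} both give $\ln N/\sqrt N$, whereas the true order is $\sqrt{\ln N/N}$ \citep{akt}.

\subsection{Optimal Transport Interpretation}

In setting (a), let $\diam\calZ\le1$ and $\omega(z,r)=r^\alpha$. Let $\mathcal W_\alpha(\mu,\mu^N)$ be the supremum of $\mu g-\mu^Ng$ over $\Lip_\alpha(g)\le1$. By Kantorovich duality, this is the optimal transport cost for $\rho^\alpha$. The definitions give $\mathcal W_\alpha\le\gap(\calG)\le2\mathcal W_\alpha$. For a constant profile, Theorem~\ref{thm:lower} therefore identifies the expected multiscale cost with an expected transport cost, up to the stated factors and the term $N^{-1/2}$. A general profile lets the price of moving mass vary with position and distance. Theorem~\ref{thm:main} controls all such prices on one event, which is why they may be read off the trained function.

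\subsection{Proof Outline for Theorem~\ref{thm:main}}

We add an independent ghost sample and work on the resulting set $W$ of $2N$ points.

\paragraph{Step 1: One order for all functions.} We build nested partitions of $W$, each the cheapest coarsening of the previous one under a diameter constraint. A random exchange argument shows that they are competitive on every union of cells. In the induced linear order, any regular clustering can be replaced by intervals at twice the cost (Lemma~\ref{lem:order}). After this step the geometry of $\calZ$ no longer affects the constants.

\paragraph{Step 2: Chaining along the order.} Repeated halving gives a binary tree and an orthogonal decomposition of $\R^W$ with at most $D$ dimensions per node. The nodes on which $g$ is farther than $t$ from $V$ form a rooted subtree. A recursion for exponential moments controls all rooted subtrees at once, with no logarithmic loss (Lemma~\ref{lem:rademacher}).

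\paragraph{Step 3: From the sample to the ghost sample.} A clustering of the sample with cost $b$ extends to $W$ at cost $O(b)$. We cover the clusters by balls, in batches of doubling size, and describe each batch relative to the points still uncovered. Only $e^{O(b)}$ uncovered sets arise, so a union bound applies (Lemma~\ref{lem:extend}).

\section{Conclusion}

The multiscale cost bounds the generalization gap with no partition fixed in advance and no global regularity constant. For pointwise H\"older profiles below the endpoint, it has the correct order under every distribution. Two questions remain. One is to find the exact order at $s=m$. The other is to reduce the constants, including the enlargement factor $25$, enough for numerical use.

\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

\subsection{Proof of the Generalization Bound (Theorem~\ref{thm:gen})}\label{app:gen}

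Apply Proposition~\ref{prop:marks} below with $g=f/M$ and $\phi(u,y)=(\ell(Mu,y)-\ell(0,y))/(L_\ell M)$, at confidence level $\delta/2$. For $t\ge\|f\|_\infty$ a single cluster is regular, so
\[
M\int_0^1\Psi(f/M,t)\,dt=\int_0^M\Psi(f,t)\,dt\le N\cost(f)+M\sqrt{DN}.
\]
Hoeffding's inequality at level $\delta/2$ controls the remaining term $\ell(0,Y)$, which does not depend on $f$. \qed

\subsection{Proofs of Proposition~\ref{prop:partition} and Corollary~\ref{cor:hou}}\label{app:partition}

\begin{proof}[Proof of Proposition~\ref{prop:partition}]
We cluster each occupied cell $P$ separately and drop the index $P$. Put $n=N_P$, $\Delta=\diam P$ and $t_0=(51a\Delta)^s[g]_{s,P^+}$. We may assume $t_0<\infty$. A group $A\subset P$ of diameter at most $\varepsilon\Delta$ satisfies $A^+\subset P^+$ and $\diam A^+\le51\varepsilon\Delta$. Hence $\osc(g|A^+)\le t_0(\varepsilon/a)^s$.

If $t_0=0$, one group is regular at every level. Otherwise, given $t>0$, let $\varepsilon=a(t/t_0)^{1/s}$. If $\varepsilon>1$, one group is $t$-regular, and it costs at most $\sqrt{Dn}$. If $\varepsilon\le1$, then $t\le t_0$, and at most $(t_0/t)^{d/s}$ groups suffice. By Cauchy--Schwarz they cost at most
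\[
n\min\big\{1,(n/D)^{-1/2}(t/t_0)^{-d/(2s)}\big\}.
\]
Integrating over $t$ and summing over the cells gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hou}]
Combine Theorem~\ref{thm:main} with Proposition~\ref{prop:partition}, taking $(d_P,a_P)=(d,5)$. For (i), let $V$ be the constants, so that $[g]_{\alpha,A}\le\Lip_\alpha(g|A)$. For (ii), let $V$ be the polynomials of degree less than $m$. For integers $s\le m$, Taylor's theorem gives
\[
[g]_{s,A}\le\frac{d^{s/2}}{s!}\max_{|\beta|=s}\sup_{\operatorname{conv}A}|\partial^\beta g|.
\]
Also $\rate_\theta(x/D)\le\sqrt D\rate_\theta(x)$.

For a fixed Borel partition, add $1+25\diam\calZ$ to the distance between any two points in different cells. The result is a separable metric with the same Borel sets and the same distances within cells. In this metric $P^+=P$, and we apply the same argument.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ramp} on Steep Functions}\label{app:ramp}

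Let $h=N^{-1/d}$. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart}, with probability at least $1-2e^{-2Nh^2}$ the empirical distribution function of the first coordinate is uniformly within $h$ of the true one. On this event, every slab of width $u\ge h$ in that coordinate contains at most $3Nu$ sample points.

Make singletons of the at most $12Nh$ points with $|z_1-\theta|\le2h$. For each $u=2^jh<1$ with $j\ge1$, at most $12Nu$ points satisfy $u<|z_1-\theta|\le2u$. A grid of cubes of diameter $u/60$ splits them into at most $C_du^{1-d}$ clusters. Each such cluster $A$ lies on one side of the slab $\{\theta\le z_1\le\theta+1/L\}$, at distance more than $u/2$ from it. So $g$ is constant on $A^+$. For every $t$ it follows that
\[
\Psi(g,t)\le12Nh+C_d\sum_{j\ge1}\sqrt{N(2^jh)^{2-d}}\le C_dNh .
\]
For the second claim, any partition of the cube into $k$ cells has a cell of diameter at least $k^{-1/d}$. Since $\|g\|_\infty=1$, the second line of \eqref{eq:hou} is at least $N^{-1/2}(Lk^{-1/d}+\sqrt k)\ge N^{-1/2}L^{d/(d+2)}$. \qed

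\subsection{Proof of the Nearest-Neighbor Form (Proposition~\ref{prop:knn})}\label{app:knn}

Write $\bar\psi(x)=\psi(x)/x$, which is nonincreasing. Fix $t>0$ and let $\gamma(z)=\sup\{r\ge0:\osc(g|B(z,r))\le t\}$. By inclusion of balls, $\gamma$ is either identically infinite, or finite and $1$-Lipschitz. Let $k_i$ be the number of sample points in $B(Z_i,\gamma(Z_i)/2)$. We claim that
\begin{equation}\label{eq:knn}
\Psi(g,t)\le417^d\sum_i\bar\psi(k_i).
\end{equation}
If $\gamma\equiv\infty$, a single cluster proves this. Otherwise, repeatedly choose a remaining sample point $x$ with the largest $\gamma(x)$, and remove the remaining points of $B(x,\gamma(x)/52)$ as a cluster $A$ with center $x$. Then $A^+\subset B(x,\frac{51}{52}\gamma(x))$, so the clustering is $t$-regular. Two distinct centers are more than $1/52$ times the larger of their $\gamma$-values apart.

Write $A\to A'$ if $A'$ meets $B(Z_i,\gamma(Z_i)/2)$ for some $Z_i\in A$. The centers then satisfy $\rho(x,x')\le(55\gamma(x)+2\gamma(x'))/104$. Since $\gamma$ is $1$-Lipschitz, this gives $\gamma(x')/2\le\gamma(x)\le3\gamma(x')$ and $\rho(x,x')\le2\gamma(x')$. For fixed $A'$, these centers $x$ are thus more than $\gamma(x')/104$ apart and lie in $B(x',2\gamma(x'))$. There are at most $417^d$ of them.

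Put $n_A=\sum_{A':A\to A'}|A'|$. Then $n_A\ge|A|$, and $n_A\ge k_i$ for $Z_i\in A$. Subadditivity gives $\sum_A\psi(n_A)\le417^d\sum_A\psi(|A|)$. Moreover,
\[
\psi(|A|)^2=|A|\min\{D,|A|\}\le|A|\min\{D,n_A\}=|A|\,\bar\psi(n_A)\,\psi(n_A).
\]
Cauchy--Schwarz now yields $\sum_A\psi(|A|)\le417^d\sum_A|A|\bar\psi(n_A)$, which implies \eqref{eq:knn}.

Finally, $\bar\psi(k_i)=\bar\psi(N)+\sum_{k=k_i}^{N-1}(\bar\psi(k)-\bar\psi(k+1))$. The differences vanish for $k<D$ and are at most $\sqrt D\,k^{-3/2}$ otherwise. If $k\ge k_i$, then $2r_{i,k}>\gamma(Z_i)$, so $t<\osc(g|B(Z_i,2r_{i,k}))$. Integrating \eqref{eq:knn} over $t$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The cost is positively homogeneous in $g$. The theorem is therefore the case $\phi(u,y)=u$ of the next statement, applied to $g/\|g\|_\infty$.

\begin{proposition}\label{prop:marks}
Let $\phi:[-1,1]\times\mathcal Y\to\R$ be measurable and $1$-Lipschitz in its first argument, with $\phi(0,\cdot)=0$. With probability at least $1-\delta$, every Borel $g:\calZ\to[-1,1]$ satisfies
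\[
\Big|\E\,\phi(g(Z),Y)-\frac1N\sum_i\phi(g(Z_i),Y_i)\Big|\le10^5\Bigg(\frac1N\int_0^1\Psi(g,t)\,dt+\sqrt{\frac{2\ln(8/\delta)}N}\Bigg).
\]
\end{proposition}

We first fix notation, which Appendix~\ref{app:helper} also uses. Let $W$ be a finite set indexing points $z_w\in\calZ$, with the induced pseudometric and balls $B_W$. Let $\mathcal V$ be the set of $v\in[-1,1]^W$ such that $v_w=v_{w'}$ whenever $z_w=z_{w'}$. For nonempty $A\subset W$ put
\[
e_v(A)=\inf_{p\in V}\max_{w\in A}|v_w-p(z_w)|\in[0,1].
\]
Given $v\in\mathcal V$ and $t\ge0$, call $A$ \emph{good} if $e_v(A)\le t$. Subsets of good sets are good, and so are balls of radius zero. We use two costs.
\begin{itemize}
\item $\Psi_W(v,t)$ is the minimum of $\sum_Q\psi(|Q|)$ over partitions of $W$ in which each part $Q$ lies in a ball $B_W(w_Q,r_Q)$ with $B_W(w_Q,25r_Q)$ good.
\item For $S\subset W$, $\hat\Psi_S(v,t)$ is the minimum of $\sum_A\psi(|A|)$ over partitions of $S$ in which each part $A$ has $\bigcup_{w\in A}B_W(w,25\diam A)$ good.
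\end{itemize}
Let $\Phi_W(v)$ and $\hat\Phi_S(v)$ be their integrals over $t\in[0,1]$.

\begin{proof}[Proof of Proposition~\ref{prop:marks}]
Let $W=\{1,\dots,N\}\times\{0,1\}$ index $2N$ independent copies $(z_w,y_w)$ of $(Z,Y)$, and let $S=\{1,\dots,N\}\times\{0\}$ index the sample. With $C_0=352\cdot276=97152$, set
\[
\Delta(v)=\sum_{w\notin S}\phi(v_w,y_w)-\sum_{w\in S}\phi(v_w,y_w),\qquad
H=\sup_{v\in\mathcal V}\big[\Delta(v)-C_0\hat\Phi_S(v)\big].
\]
The variable $H$ is measurable. Indeed, the infimum in $e_v$ may be taken over a countable set, so the bracket is measurable in the data. The bracket is continuous in $v$, because $\hat\Psi_S\le N$ and $\hat\Psi_S(v',t+\|v-v'\|_\infty)\le\hat\Psi_S(v,t)$. So rational $v$ suffice.

The law of $H$ does not change if $S$ instead takes one element of each pair $\{(i,0),(i,1)\}$, according to independent uniform signs $\sigma_i$. Make this change and condition on the $2N$ data points. Then
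\[
\Delta(v)=\sum_i\sigma_i\phi(v_{i,1},y_{i,1})-\sum_i\sigma_i\phi(v_{i,0},y_{i,0}),
\]
and $\Phi_W$ does not depend on $\sigma$. Let $G=\sup_{v\in\mathcal V}[\Delta(v)-352\,\Phi_W(v)]$. Give half of the penalty to each of the two sums. Apply (F1) to each, using the zero map on the other $N$ coordinates, and then Lemma~\ref{lem:rademacher}. This gives $\E_\sigma G\le4\psi(2N)\le8\psi(N)$.

Changing one sign changes $G$ by at most $4$. By (F2), $G\le8\psi(N)+\sqrt{8Nx}$ with probability at least $1-e^{-x}$. By Lemma~\ref{lem:extend}, $\Phi_W\le276\,\hat\Phi_S+138x$ on $\mathcal V$ with probability at least $1-2e^{-x}$. Hence, with probability at least $1-3e^{-x}$,
\[
H\le8\psi(N)+\sqrt{8Nx}+352\cdot138\,x .
\]
For $x\le N$ we have $x\le\sqrt{Nx}$, and for $x>N$ we always have $H\le2N\le2\sqrt{Nx}$. So $R=(H-8\psi(N))_+/(C_0\sqrt N)$ satisfies $\mathbb P(R^2>x)\le3e^{-x}$ for all $x\ge0$. Integration gives $\E e^{R^2/2}\le4$.

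Return to the fixed set $S$, and let $\bar R$ be the integral of $R$ over the ghost sample. By the inequalities of Jensen and Markov, $\bar R\le\sqrt{2\ln(8/\delta)}$ with probability at least $1-\delta/2$. Fix such a sample and any Borel $g:\calZ\to[-1,1]$. For every ghost sample, the vector $v=(g(z_w))_w$ lies in $\mathcal V$ and satisfies $\hat\Psi_S(v,t)\le\Psi(g,t)$. Since $\Psi(g,t)\ge\psi(N)$,
\[
\Delta(v)\le(C_0+8)\int_0^1\Psi(g,t)\,dt+C_0\sqrt N\,R .
\]
Integrating over the ghost sample and dividing by $N$ gives one side of the claim. Replacing $\phi$ by $-\phi$ gives the other.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Until the last paragraph, constants may depend on $d$ and $m$ in setting (b). Fix the sample. Let $J=1+\lceil\log_2N\rceil$, and for $1\le j\le J$ put $t_j=2^{-j}$ and
\[
\gamma_j(z)=\sup\{r\ge0:\osc(g|B(z,r))\le t_j\text{ for all }g\in\calG\}.
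\]
Each $\gamma_j$ is either identically infinite, or finite and $1$-Lipschitz. The profile condition gives
\begin{equation}\label{eq:radius}
\gamma_j(z)\ge r\big(t_j/\omega(z,r)\big)^{1/s}\qquad\text{whenever }t_j\ge\omega(z,r),
\end{equation}
where the right side is infinite if $\omega(z,r)=0$.

If $\gamma_j$ is finite, let $\bA_j$ and $h_j$ be given by Lemma~\ref{lem:carve}. Otherwise let $\bA_j$ consist of one cluster, and let $h_j$ be the constant $\sign\sum_i\sigma_i$. In both cases $\bA_j$ is $t_j$-regular for every $g\in\calG$. In the finite case this holds because $A\subset B(x,\gamma_j(x)/52)$ implies $A^+\subset B(x,\frac{51}{52}\gamma_j(x))$. In both cases also, using (F4) in the second,
\[
\E_\sigma\sum_i\sigma_ih_j(Z_i)\ge c\sum_{A\in\bA_j}\sqrt{|A|}.
\]
Put $h=\sum_jt_jh_j$, so that $|h|\le2$. Since $\Psi(g,\cdot)$ is nonincreasing and at most $N$, and $Nt_J\le t_1$,
\begin{equation}\label{eq:levels}
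N\cost(\calG)\le Nt_J+\sqrt D\sum_{j}t_j\sum_{A\in\bA_j}\sqrt{|A|}\le C\,\E_\sigma\sum_i\sigma_ih(Z_i).
\end{equation}

We check that a multiple of $h$ lies in $\calG$. Fix $z$ and $r$, and let $w=\omega(z,r)<\infty$. If $w=0$, then every $\gamma_j$ is infinite and $h$ is constant. Otherwise, as $\osc$ is a seminorm, Lemma~\ref{lem:carve} and \eqref{eq:radius} give
\[
\osc(h|B(z,r))\le2\sum_{t_j<w}t_j+Cw\sum_{t_j\ge w}(w/t_j)^{m/s-1}
\le4w+Cw\min\Big\{J,\frac1{1-2^{1-m/s}}\Big\}\le C\Gamma w .
\]
So $h/(C\Gamma)\in\calG$ for every $\sigma$, and \eqref{eq:levels} yields $\cost(\calG)\le C'\Gamma\hat{\mathcal R}(\calG)$.

By (F5) and $|\mu g|\le1$, we have $\E\hat{\mathcal R}(\calG)\le2\E\gap(\calG)+N^{-1/2}$. This proves the left inequality after enlarging $C'$. For the right one, integrate the tail bound of Theorem~\ref{thm:main}, and note that $\cost(\calG)\ge N^{-1/2}$ because the constant $1$ lies in $\calG$. \qed

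\section{Helper Lemmas}\label{app:helper}

We use five standard facts. The $\sigma_i$ are independent uniform signs.
\begin{enumerate}
\item[(F1)] \emph{Contraction with an offset} \citep{meir}. For bounded $T\subset\R^n$, bounded $q:T\to\R$ and $1$-Lipschitz maps $\phi_i$,
\[
\E\sup_{v\in T}\Big[q(v)+\sum_i\sigma_i\phi_i(v_i)\Big]\le\E\sup_{v\in T}\Big[q(v)+\sum_i\sigma_iv_i\Big].
\]
\item[(F2)] \emph{Bounded differences} \citep{blm}. If changing one of $n$ independent arguments changes $F$ by at most $a$, then $\mathbb P(F>\E F+u)\le e^{-2u^2/(na^2)}$ for $u\ge0$.
\item[(F3)] \emph{Gaussian concentration} \citep{blm}. A $1$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\E e^{\lambda(F-\E F)}\le e^{\lambda^2/2}$.
\item[(F4)] \emph{Khintchine's inequality} \citep{blm}. $\E|\sum_i\sigma_ia_i|\ge(\frac12\sum_ia_i^2)^{1/2}$.
\item[(F5)] \emph{Desymmetrization} \citep[Lemma 2.3.6]{vw}. For a uniformly bounded class of Borel functions, with outer expectations,
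\[
\E\sup_g\Big|\sum_i\sigma_i(g(Z_i)-\mu g)\Big|\le2\,\E\sup_g\Big|\sum_i(g(Z_i)-\mu g)\Big|.
\]
\end{enumerate}

\subsection{Ordering a Finite Metric Space}

\begin{lemma}[One order for all functions]\label{lem:order}
$W$ has a linear order with the following property. For all $v\in\mathcal V$ and $t\ge0$, there is a partition $\bJ$ of $W$ into good intervals with $\sum_{J\in\bJ}\psi(|J|)\le2\Psi_W(v,t)$.
\end{lemma}

\begin{proof}
\textbf{Step 1} (The order). Choose $l_0\in\mathbb Z$ such that $\frac32\cdot4^{l_0}$ is smaller than every positive distance in $W$. Let $\bH_{l_0}$ be the partition into balls of radius zero. For $l>l_0$, let $\bH_l$ minimize $\sum_H\psi(|H|)$ among the coarsenings of $\bH_{l-1}$ whose cells have diameter at most $4^l$. The partition $\bH_{l-1}$ is itself a candidate. As these partitions are nested, we can order $W$ so that all their cells are intervals.

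\textbf{Step 2} (Exchange). Let $U$ be a union of cells of $\bH_l$. Let $\bQ$ be a partition of $W$ in which every part meeting $U$ has diameter at most $4^l/2$. We claim that
\begin{equation}\label{eq:exchange}
\sum_{H\in\bH_l,\,H\subset U}\psi(|H|)\le\sum_{Q\in\bQ}\psi(|Q\cap U|).
\end{equation}
For $l=l_0$, each such part lies in one cell, and subadditivity applies. For $l>l_0$, assign each $H'\in\bH_{l-1}$ with $H'\subset U$ to a random part, choosing $Q$ with probability $|H'\cap Q|/|H'|$. The union $\tilde Q$ of the cells assigned to $Q$ has diameter at most $4^l/2+2\cdot4^{l-1}=4^l$, and $\E|\tilde Q|=|Q\cap U|$. The nonempty sets $\tilde Q$, together with the cells of $\bH_l$ outside $U$, form a candidate in Step 1. So the left side of \eqref{eq:exchange} is at most $\sum_Q\psi(|\tilde Q|)$. Taking expectations and using concavity proves the claim.

\textbf{Step 3} (Choice of intervals). Fix $v$ and $t$. If $W$ is good, take $\bJ=\{W\}$ and use subadditivity. Otherwise let $\gamma(w)$ be the least $r$ for which $B_W(w,r)$ is not good. This is a positive distance in $W$, and $\gamma$ is $1$-Lipschitz by inclusion of balls. Let $l(w)\ge l_0$ be the largest integer $l$ with $\frac32\cdot4^l<\gamma(w)$.

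Mark a pair $(l,H)$ with $H\in\bH_l$ if $H$ contains a point $w$ with $l(w)=l$. Such an $H$ is good, since $H\subset B_W(w,4^l)$. For each point of $W$, select the marked pair of highest level whose cell contains it. By nestedness, the selected cells form a partition $\bJ$, and each $J\in\bJ$ has a well-defined level $l_J$. Every $w\in J$ has $l(w)\le l_J$ and lies within $4^{l_J}$ of the point that marked $J$. Therefore
\begin{equation}\label{eq:gamma}
\tfrac12\cdot4^{l_J}<\gamma(w)\le6\cdot4^{l_J}\qquad(w\in J).
\end{equation}

\textbf{Step 4} (Comparison). Let $\bQ$ attain $\Psi_W(v,t)$, and let $Q\in\bQ$. Since $\gamma(w_Q)>25r_Q$, we have $\gamma>24r_Q\ge12\diam Q$ on $Q$. If $Q$ meets $J$, then \eqref{eq:gamma} gives $\diam Q\le4^{l_J}/2$. Also, the values of $\gamma$ on $Q$ differ by a factor of at most $13/12$. If $Q$ meets both $J$ and $J'$, then \eqref{eq:gamma} gives $4^{l_J}\le13\cdot4^{l_{J'}}$. So $Q$ meets intervals of at most two levels. For each $l$, apply \eqref{eq:exchange} to the union of the intervals of level $l$, and sum over $l$.
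\end{proof}

\subsection{A Penalized Rademacher Inequality}

\begin{lemma}\label{lem:rademacher}
$\displaystyle\E\sup_{v\in\mathcal V}\Big[\sum_{w\in W}\sigma_wv_w-176\,\Phi_W(v)\Big]\le2\psi(|W|)$.
\end{lemma}

\begin{proof}
Order $W$ by Lemma~\ref{lem:order}, and let $n=|W|$. Build a binary tree of intervals with root $W$. A node $I$ with $|I|>D$ is split into two intervals $I',I''$ whose sizes differ by at most one. The other nodes are leaves. A child has at most $2/3$ of the size of its parent.

\textbf{Step 1} (The cost of the tree). We show that
\begin{equation}\label{eq:tree}
\sum_I\psi(|I|)\,e_v(I)\le44\,\Phi_W(v).
\end{equation}
Fix $t$ and take $\bJ$ from Lemma~\ref{lem:order}. A node with $e_v(I)>t$ lies in no $J\in\bJ$, so it contains an endpoint of each $J$ that it meets. Write
\[
\psi(|I|)=\sum_{J\in\bJ}|I\cap J|\min\{1,\sqrt{D/|I|}\}.
\]
Fix $J$ and one of its endpoints, and sum the $J$-terms over the path of nodes containing that endpoint. Let $q=(1-\sqrt{2/3})^{-1}<5.5$. If $|J|\ge D$, the nodes with $|I|\le|J|$ contribute at most $q\sqrt{D|J|}$, and so do the nodes with $|I|>|J|$. If $|J|<D$, the leaf contributes at most $|J|$ and the other nodes at most $q|J|$. Each path thus contributes at most $11\psi(|J|)$. Hence
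\[
\sum_{I:\,e_v(I)>t}\psi(|I|)\le22\sum_J\psi(|J|)\le44\,\Psi_W(v,t),
\]
and integrating over $t$ gives \eqref{eq:tree}.

\textbf{Step 2} (Orthogonal decomposition). View $\R^I$ as a subspace of $\R^W$, and let $V_I\subset\R^I$ consist of the vectors $(p(z_w))_{w\in I}$ with $p\in V$. Let $F_I$ be the orthogonal complement of $V_I$ in $V_{I'}\oplus V_{I''}$, or in $\R^I$ if $I$ is a leaf. Induction from the leaves gives the orthogonal decomposition $\R^W=V_W\oplus\bigoplus_IF_I$. We have $\dim F_I\le d_I:=\min\{D,|I|\}$, where for internal nodes we use $\dim V_I\ge\dim V_{I'}$. Since $F_I\subset\R^I$ is orthogonal to $V_I$, the projection of $v$ on $F_I$ has norm at most $\sqrt{|I|}\,e_v(I)$.

Let $\xi$ be a standard Gaussian vector in $\R^W$. Let $\chi_0$ and $\chi_I$ be the norms of its projections on $V_W$ and $F_I$. These variables are independent. Put $\eta_I=\chi_I-3\sqrt{d_I}$. Since $\psi(|I|)=\sqrt{|I|d_I}$,
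\begin{equation}\label{eq:gauss}
\langle\xi,v\rangle-3\sum_I\psi(|I|)\,e_v(I)\le\sqrt n\,\chi_0+\int_0^1\sum_{I:\,e_v(I)>t}\sqrt{|I|}\,\eta_I\,dt .
\end{equation}

\textbf{Step 3} (All subtrees at once). Let $X_I\ge0$ be the maximum of $\sum_{K\in T}\sqrt{|K|/|I|}\,\eta_K$ over the subtrees $T$ rooted at $I$, including the empty one. The set $\{I:e_v(I)>t\}$ is closed under taking ancestors, so the integral in \eqref{eq:gauss} is at most $\sqrt nX_W$. Moreover,
\[
X_I\le(\eta_I+X_{I'}+X_{I''})_+,
\]
where the three terms are independent and the last two are absent at a leaf. By (F3) and $\E\chi_I\le\sqrt{d_I}$, we have $\E e^{2\eta_I}\le e^{2-4\sqrt{d_I}}<1/4$. Induction from the leaves gives
\[
\E e^{2X_I}\le1+\tfrac14\cdot2\cdot2=2 .
\]
So $\E X_W\le\frac12\ln2$. As $\sqrt n\,\E\chi_0\le\psi(n)$ and $\sqrt n\le\psi(n)$, the supremum over $v$ of the left side of \eqref{eq:gauss} has mean at most $1.35\,\psi(n)$.

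Finally, let $\sigma_w=\sign\xi_w$, so that $\E[\xi\mid\sigma]=\sqrt{2/\pi}\,\sigma$. By Jensen's inequality and $\sqrt{\pi/2}<4/3$,
\[
\E\sup_v\Big[\langle\sigma,v\rangle-4\sum_I\psi(|I|)\,e_v(I)\Big]\le2\psi(n).
\]
Combining this with \eqref{eq:tree} proves the lemma.
\end{proof}

\subsection{Extending a Clustering to the Ghost Sample}

\begin{lemma}\label{lem:extend}
Let $W$ consist of $N$ pairs, and let $S$ contain one element of each pair, chosen uniformly and independently. For each $x\ge0$, with probability at least $1-2e^{-x}$,
\[
\Psi_W(v,t)\le276\,\hat\Psi_S(v,t)+138x\qquad\text{for all }v\in\mathcal V,\ t\ge0 .
\]
\end{lemma}

\begin{proof}
For each integer $b\ge1$ we construct an event of probability at least $1-e^{-b}$ on which, for all $v$ and $t$, the inequality $\hat\Psi_S(v,t)\le b$ implies $\Psi_W(v,t)\le138b$. The lemma follows by intersecting these events over $b\ge x$ and taking $b=\lceil\hat\Psi_S(v,t)+x\rceil\le2\hat\Psi_S(v,t)+x$.

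\textbf{Step 1} (A small family of sets). Let $\calU_0=\{W\}$. For each $j\ge0$ with $2^j\le b$, form $\calU_{j+1}$ as follows. Take any $U\in\calU_j$ with $|U|\le100b^2/2^j$, and remove from it at most $2^j$ balls with distinct centers in $U$. These families do not depend on $S$.

To count them, let $u=|U|$ and $k=2^j$. There are at most $\binom{u+k}k$ sets of centers. Process the centers in a fixed order, and record how many new points of $U$ each ball removes. Concentric balls are nested, so these numbers determine the resulting set. They sum to at most $u$, which leaves at most $\binom{u+k}k$ possibilities. Also $\binom{u+k}k\le(101e\,b^2/4^j)^k$. Using $\sum_{2^j\le b}2^j\le2b$ and $\sum_{2^j\le b}2^j\ln(b/2^j)\le4b\ln2$, the logarithm of the size of each family is at most
\[
\sum_{2^j\le b}2\cdot2^j\big(\ln(101e)+2\ln(b/2^j)\big)\le34b .
\]
There are at most $b+1$ families, so their union $\calU$ has at most $e^{35b}$ members.

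For a fixed $U\subset W$ we have $\E(3/2)^{|U|-3|U\cap S|}\le1$. Indeed, a pair with zero, one or two elements in $U$ contributes a factor $1$, $35/36$ or $2/3$, respectively. Since $e^{35b}(2/3)^{90b}\le e^{-b}$, with probability at least $1-e^{-b}$,
\begin{equation}\label{eq:uncovered}
|U|\le3|U\cap S|+90b\qquad\text{for all }U\in\calU .
\end{equation}

\textbf{Step 2} (Covering in batches). Assume \eqref{eq:uncovered}, and take a partition of $S$ attaining $\hat\Psi_S(v,t)\le b$. Let $A_1,\dots,A_K$ be its parts with more than $D$ points, with sizes $n_1\ge\dots\ge n_K$. The other parts hold at most $b$ points in total. Furthermore, $DK\le b$ and $\Sigma:=\sum_a\sqrt{n_a}\le b/\sqrt D$. Let $J=\lfloor\log_2K\rfloor$, with $J=-1$ if $K=0$, and let $\tau_j=\sum_{a\ge2^j}n_a$. Since $\sqrt{n_a}\le\Sigma/a$, we have $\tau_j\le\Sigma^2/2^j\le b^2/2^j$.

Put $U_0=W$. For $0\le j\le J$, obtain $U_{j+1}$ from $U_j$ as follows. For each $a\le K$ with $2^j\le a<2^{j+1}$ and $A_a\cap U_j\ne\emptyset$, choose $w_a\in A_a\cap U_j$ and remove the ball $B_W(w_a,\diam A_a)$, which contains $A_a$. Then $|U_j\cap S|\le\tau_j+b$ for all $j\le J+1$. If $U_j\in\calU_j$, then \eqref{eq:uncovered} gives
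\begin{equation}\label{eq:Uj}
|U_j|\le3\tau_j+93b .
\end{equation}
For $j\le J$ we have $2^j\le b$, so this is at most $96b^2/2^j$, and hence $U_{j+1}\in\calU_{j+1}$. By induction, \eqref{eq:Uj} holds for all $j\le J+1$.

\textbf{Step 3} (The cost). Split each $U_j\setminus U_{j+1}$ into at most $2^j$ parts, each inside one removed ball. Split $U_{J+1}$ into singletons. This partition is admissible for $\Psi_W(v,t)$, because each $B_W(w_a,25\diam A_a)$ is good. By Cauchy--Schwarz, \eqref{eq:Uj} and $\tau_{J+1}=0$,
\[
\Psi_W(v,t)\le\sum_{j=0}^J\sqrt{D2^j|U_j|}+|U_{J+1}|\le\sqrt{3D}\sum_{j=0}^J\sqrt{2^j\tau_j}+\sum_{j=0}^J\sqrt{93D2^jb}+93b .
\]
Let $q=(1-2^{-1/2})^{-1}<3.42$. The second sum is at most $q\sqrt{93DKb}\le33b$. For the first, $\tau_j\le\sum_{i=j}^J2^in_{2^i}$ gives
\[
\sum_{j=0}^J\sqrt{2^j\tau_j}\le\sum_{j=0}^J\sum_{i=j}^J2^{(i+j)/2}\sqrt{n_{2^i}}\le q\sum_{i=0}^J2^i\sqrt{n_{2^i}}\le2q\Sigma .
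\]
So the first term is at most $12b$, and the total is at most $138b$.
\end{proof}

\subsection{Test Functions for the Lower Bound}

\begin{lemma}\label{lem:carve}
In setting (a) or (b), fix a sample and a $1$-Lipschitz function $\gamma:\calZ\to[0,\infty)$. There is a clustering $\bA$, each cluster of which lies in some ball $B(x,\gamma(x)/52)$, and for each $\sigma\in\{-1,1\}^N$ there is a Borel function $h$ with $|h|\le2$, such that
\[
\osc(h|B(z,r))\le C\Big(\frac r{\gamma(z)}\Big)^m\ \text{ whenever }\gamma(z)>0,
\qquad
\E_\sigma\sum_i\sigma_ih(Z_i)\ge c\sum_{A\in\bA}\sqrt{|A|}.
\]
The constants are universal in (a) and depend only on $d$ and $m$ in (b).
\end{lemma}

\begin{proof}
\textbf{Step 1} (Clusters and cores). Put $\lambda=\gamma/200$ and $\beta=4^{m+1}$. Let $U$ denote the set of sample points not yet removed. We proceed in rounds until $U$ is empty.

At the start of a round, choose $x\in U$ maximizing $k=|U\cap B(x,\lambda(x))|$. As long as $U\cap B(x,\lambda(x))$ is nonempty, pick a point $y$ in it and put $u_l=|U\cap B(y,2^{-l}\lambda(y))|$ for $l\ge0$. These numbers lie in $[1,k]$. Let $l$ be the least index with $u_{l+1}\ge u_l/\beta$, so that $u_l\le\beta^{-l}k$. Record the \emph{core} $O=U\cap B(y,2^{-l-1}\lambda(y))$, its center $y$ and its \emph{depth} $l$. Then remove the $u_l$ points of $U\cap B(y,2^{-l}\lambda(y))$.

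The points removed in one round form a cluster $A$. It satisfies $|A|\ge k$ and $A\subset B(x,3\lambda(x))\subset B(x,\gamma(x)/52)$. Each core of the round satisfies
\[
\beta^{-l/2}\sqrt{|O|}\ge\sqrt{u_l/k}\,\sqrt{u_l/\beta}=u_l/\sqrt{\beta k}.
\]
Over the round, the right sides add up to $|A|/\sqrt{\beta k}\ge\sqrt{|A|/\beta}$. Indexing all cores by $a$, we obtain
\begin{equation}\label{eq:cores}
\sum_a2^{-(m+1)l_a}\sqrt{|O_a|}\ge2^{-(m+1)}\sum_{A\in\bA}\sqrt{|A|}.
\end{equation}

\textbf{Step 2} (Separation). Let $\eta_a=2^{-l_a}\lambda(y_a)/8$, and let $T_a$ be the closed $\eta_a$-neighborhood of $O_a$. In setting (b), neighborhoods and balls are taken in $\R^d$ from here on. We have $O_a\subset B(y_a,4\eta_a)$ and $T_a\subset B(y_a,5\eta_a)$.

Sets $T_a$ of equal depth are disjoint. Suppose that $T_a$ meets $T_{a'}$, where $a$ precedes $a'$ and $l_a=l_{a'}$. The core $O_{a'}$ avoids $B(y_a,8\eta_a)$, so the two cores are more than $4\eta_a$ apart. Hence $\eta_{a'}>3\eta_a$, that is, $\lambda(y_{a'})>3\lambda(y_a)$. On the other hand, $\rho(y_a,y_{a'})\le10\eta_{a'}\le2\lambda(y_{a'})$. This gives $\lambda(y_a)\ge0.99\,\lambda(y_{a'})$, a contradiction.

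\textbf{Step 3} (The function). Choose $\varphi_a$ with values in $[0,1]$, equal to one on $O_a$ and zero outside $T_a$, as follows. If $\eta_a=0$, take the indicator of the point $y_a$. Otherwise, in (a) take $(1-\rho(\cdot,O_a)/\eta_a)_+$. In (b), convolve the indicator of the $\eta_a/2$-neighborhood of $O_a$ with a standard mollifier of radius $\eta_a/2$. The derivatives of order $m$ are then bounded by $C\eta_a^{-m}$. Set
\[
h=\sum_a2^{-(m+1)l_a}\sign\Big(\sum_i\sigma_i\varphi_a(Z_i)\Big)\varphi_a .
\]
Step 2 gives $|h|\le2$. The lower bound on $\E_\sigma\sum_i\sigma_ih(Z_i)$ follows from (F4) and \eqref{eq:cores}.

It remains to bound the oscillation at a point $z$ with $\gamma(z)>0$. For $r>\gamma(z)/2$, use $|h|\le2$. Let $r\le\gamma(z)/2$. If $T_a$ meets $B(z,r)$, then $\rho(z,y_a)\le\gamma(z)/2+\lambda(y_a)$. Hence $\gamma(y_a)\ge\gamma(z)/3$, and so $\eta_a\ge c\,2^{-l_a}\gamma(z)$. Each point lies in at most one $T_a$ of each depth. In (a), at most two terms of each depth contribute to a difference of two values of $h$. So the Lipschitz constant of $h$ on $B(z,r)$ is at most $C\sum_l4^{-l}2^l/\gamma(z)\le C/\gamma(z)$. In (b), the derivatives of $h$ of order $m$ on $B(z,r)$ are bounded by $C\sum_l2^{-(m+1)l}2^{ml}\gamma(z)^{-m}\le C\gamma(z)^{-m}$, and Taylor's theorem completes the proof.
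\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Ajtai et~al.(1984)]{akt} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4, 1984.
\bibitem[Alpert(1993)]{alpert} B.~Alpert. A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.}, 24, 1993.
\bibitem[Ashlagi et~al.(2021)]{ashlagi} Y.~Ashlagi, L.-A.~Gottlieb and A.~Kontorovich. Functions with average smoothness: structure, algorithms, and learning. \emph{COLT}, 2021.
\bibitem[Awerbuch(1985)]{awerbuch} B.~Awerbuch. Complexity of network synchronization. \emph{J. ACM}, 32, 1985.
\bibitem[Birman and Solomyak(1967)]{birman} M.~Birman and M.~Solomyak. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sbornik}, 73, 1967.
\bibitem[Boucheron et~al.(2013)]{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
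\bibitem[Charikar et~al.(2001)]{charikar} M.~Charikar, S.~Khuller, D.~Mount and G.~Narasimhan. Algorithms for facility location problems with outliers. \emph{SODA}, 2001.
\bibitem[Cohen et~al.(2020)]{cohen} D.~Cohen, A.~Kontorovich and G.~Wolfer. Learning discrete distributions with infinite support. \emph{NeurIPS}, 2020.
\bibitem[Dudley(1969)]{dudley} R.~Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40, 1969.
\bibitem[Gottlieb et~al.(2016)]{gkk} L.-A.~Gottlieb, A.~Kontorovich and R.~Krauthgamer. Adaptive metric dimensionality reduction. \emph{Theoret. Comput. Sci.}, 620, 2016.
\bibitem[Hanneke et~al.(2023a)]{hkk1} S.~Hanneke, A.~Kontorovich and G.~Kornowski. Near-optimal learning with average H\"older smoothness. arXiv:2302.06005, 2023.
\bibitem[Hanneke et~al.(2023b)]{hkk2} S.~Hanneke, A.~Kontorovich and G.~Kornowski. Efficient agnostic learning with average smoothness. arXiv:2309.17016, 2023.
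\bibitem[Hou et~al.(2023)]{hou} S.~Hou, P.~Kassraie, A.~Kratsios, A.~Krause and J.~Rothfuss. Instance-dependent generalization bounds via optimal transport. \emph{JMLR}, 24, 2023. arXiv:2211.01258.
\bibitem[Kawaguchi et~al.(2022)]{kawaguchi} K.~Kawaguchi, Z.~Deng, K.~Luh and J.~Huang. Robustness implies generalization via data-dependent generalization bounds. \emph{ICML}, 2022.
\bibitem[Kloeckner(2020)]{kloeckner} B.~Kloeckner. Empirical measures: regularity is a counter-curse to dimensionality. \emph{ESAIM Probab. Stat.}, 24, 2020.
\bibitem[Littlestone and Warmuth(1986)]{littlestone} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Technical report, 1986.
\bibitem[Massart(1990)]{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18, 1990.
\bibitem[Meir and Zhang(2003)]{meir} R.~Meir and T.~Zhang. Generalization error bounds for Bayesian mixture algorithms. \emph{JMLR}, 4, 2003.
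\bibitem[Panchenko(2003)]{panchenko} D.~Panchenko. Symmetrization approach to concentration inequalities for empirical processes. \emph{Ann. Probab.}, 31, 2003.
\bibitem[Platzman and Bartholdi(1989)]{platzman} L.~Platzman and J.~Bartholdi. Spacefilling curves and the planar travelling salesman problem. \emph{J. ACM}, 36, 1989.
\bibitem[Schreuder(2020)]{schreuder} N.~Schreuder. Bounding the expectation of the supremum of empirical processes indexed by H\"older classes. arXiv:2003.13530, 2020.
\bibitem[Scott and Nowak(2006)]{scott} C.~Scott and R.~Nowak. Minimax-optimal classification with dyadic decision trees. \emph{IEEE Trans. Inform. Theory}, 52, 2006.
\bibitem[Than et~al.(2024)]{than} K.~Than, D.~Phan and G.~Vu. Gentle local robustness implies generalization. arXiv:2412.06381, 2024.
\bibitem[van~der Vaart and Wellner(1996)]{vw} A.~van~der Vaart and J.~Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
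\bibitem[von Luxburg and Bousquet(2004)]{luxburg} U.~von Luxburg and O.~Bousquet. Distance-based classification with Lipschitz functions. \emph{JMLR}, 5, 2004.
\bibitem[Weed and Bach(2019)]{weed} J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25, 2019.
\bibitem[Xu and Mannor(2012)]{xu} H.~Xu and S.~Mannor. Robustness and generalization. \emph{Machine Learning}, 86, 2012.
\end{thebibliography}

\end{document}
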